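\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Area}{\mathcal{A}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\osc}{osc}

\title{The Optimal Rate of Nondegenerate Derivative Free Schemes for Planar Total Variation Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A derivative free scheme replaces the total variation by a weighted sum of absolute differences of pixel values. We determine how accurately such schemes can compute the isotropic Rudin--Osher--Fatemi minimizer on the unit square. We consider nondegenerate schemes: the stencil and the nonnegative weights stay bounded as the pixel size $h$ tends to zero, and the weights of lateral neighbours satisfy a mild lower bound. For data with values in $[0,1]$ and every sufficiently small fixed regularization parameter, the best worst-case $L^2$-error is of the exact order $h^{1/2}(\log\frac1h)^{1/4}$. It is attained by a four-neighbour scheme with explicit quasi-periodic weights, with no regularity assumption on the data or on a dual solution. No nondegenerate scheme, whatever its stencil, removes the logarithm.
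\end{abstract}

\section{Introduction}

Let $g$ be a noisy image on $\Omega=(0,1)^2$ with grey values in $[0,1]$, and let $\alpha>0$. The denoising model of Rudin, Osher and Fatemi \cite{ROF} replaces $g$ by the minimizer $u$ of
\[
 \frac12\int_\Omega (f-g)^2\,dx+\alpha|Df| ,
\]
where $|Df|$ is the isotropic total variation of $f$ in $\Omega$.

Pontow and Scherzer \cite{PS} approximate $|Df|$ by the double integrals of Bourgain, Br\'ezis, Mironescu and D\'avila \cite{BBM,Dav}. They evaluate these integrals for functions that are constant on the pixels of an $n\times n$ grid, with a kernel whose radius is the pixel size $h=1/n$. The outcome has the form
\begin{equation}\label{eq:scheme}
 \Reg_w(f)=h\sum_{\{P,P'\}}w_{PP'}\,|f(P)-f(P')|,\qquad w_{PP'}\ge0,
\end{equation}
where the sum runs over pairs of pixels. We call any such family $w$ of weights a \emph{scheme}, and we denote by $u_w$ the minimizer of $\frac12\int_\Omega(f-g)^2\,dx+\alpha\Reg_w(f)$ among pixel functions. Every scheme has a coarea formula, and $u_w$ can be computed exactly by graph cuts \cite{CD}.

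The weakness of these schemes is their anisotropy. After normalization, the radial kernel in \cite{PS} gives the weight $2/3$ to lateral and $1/6$ to diagonal neighbours. A diagonal edge then costs $5\sqrt2/6\approx1.18$ times its length, however small $h$ is. The usual remedy is to let the stencil grow \cite{BoKo}. We ask what can be achieved with a \emph{fixed stencil} when the weights may depend on the position.

In detail, we assign to the common side of two laterally adjacent pixels the weight of that pair. For $A\ge1$ we call a scheme \emph{$A$-nondegenerate} if
\begin{itemize}
\item[(N1)] $w_{PP'}\le A$, and $w_{PP'}=0$ whenever the row indices or the column indices of $P$ and $P'$ differ by more than $A$;
\item[(N2)] any two distinct sides with a common endpoint have total weight at least $1/A$.
\end{itemize}
Condition (N2) holds, for instance, if all lateral weights are at least $1/(2A)$. In particular, the planar schemes of \cite{PS} are nondegenerate. The weights may depend on $n$ and $\alpha$, but not on $g$. We measure accuracy by
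\[
 \Err(w,\alpha):=\sup_{0\le g\le1}\|u_w-u\|_{L^2(\Omega)} .
\]
Our result is that for fixed $A\ge2$ and $0<\alpha\le1/3000$, as $h\to0$,
\begin{equation}\label{eq:main}
 \inf\bigl\{\Err(w,\alpha): w \text{ is $A$-nondegenerate}\bigr\}\;\asymp\; h^{1/2}\Bigl(\log\frac1h\Bigr)^{1/4}.
\end{equation}
The upper bound (Theorem~\ref{th:upper}) holds for all $0<\alpha\le1$. It is attained by the four-neighbour scheme
\begin{equation}\label{eq:star}
\begin{aligned}
 \Reg_{w^*}(f)={}&h\sum_{i=1}^{n}\sum_{j=1}^{n-1}(1+a_{i+j-1}+a_{i-j-1})\,|f_{i,j+1}-f_{i,j}|\\
 &+h\sum_{i=1}^{n-1}\sum_{j=1}^{n}(1-a_{i+j-1}-a_{i-j})\,|f_{i+1,j}-f_{i,j}| .
\end{aligned}
\end{equation}
Here $f_{i,j}$ is the value of $f$ on the pixel with upper right corner $(ih,jh)$, and
\[
 a_j:=a(j\tau),\quad \tau:=\frac{\sqrt5-1}{2},\quad
 a(\theta):=\frac{r(\theta)}{\sqrt{2+2r(\theta)^2}},\quad r(\theta):=4\dist(\theta,\Z)-1 .
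\]
The lower bound is Theorem~\ref{th:lower}. Since $u$ is bounded and of bounded variation, its pixel averages approximate it to the order $h^{1/2}$. The logarithm in \eqref{eq:main} therefore comes from the form of the regularization term and not from the finite element space.

For data in $BV\cap L^\infty$, the standard error estimates for finite differences and finite elements are of order $h^{1/4}$ \cite{WL,CP}. Chambolle and Pock \cite{CP} obtain $h^{1/2}$ for Crouzeix--Raviart elements if there is a Lipschitz continuous dual solution. Such a solution need not exist \cite{BTW}, and Bartels and Kaltenbach \cite{BaKa} prove intermediate rates under Sobolev assumptions on the dual solution. These methods are not of the form \eqref{eq:scheme}. For \eqref{eq:scheme}, Chambolle and Kreutz \cite{CK} show that periodic weights lead to crystalline limits, and they optimize periodic four-neighbour weights numerically.

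Our weights build on an idea of Burago and Ivanov \cite{BI}. The use of layers, the sequence built from a quadratic irrational, and the boundedness statement in Lemma~\ref{le:G} are theirs. They glue two layered graphs into a non-planar graph whose distances are Euclidean up to a constant. For the square grid itself, Cai et al.\ \cite{Cai} obtain the error $O(D^{8/9})$ at distance $D$; see also \cite{PT}. In \eqref{eq:star} two systems of layers are superposed on one grid. A bounded error in distances would not suffice for \eqref{eq:main}. A curved edge needs about $h^{-1/2}$ chords, and losing one pixel on each of them gives back the rate $h^{1/4}$. We show that the losses cancel up to a quantity which is controlled by a mean square estimate of Davenport's type \cite{Dvp}.

The closest relative of our lower bound is the logarithmic bound for consistent digital rays \cite{Chun}; see also \cite{Chiu}, and \cite{CPS}, where paths of the kind used in Lemma~\ref{le:cal} appear. Those results concern the maximal deviation of systems of grid paths from straight lines. We need the mean deviation of minimal cuts, which for a general stencil are not paths. Our argument combines orthogonality over dyadic scales, as in Roth's theorem \cite{Roth}, with a count of overlaps in the manner of C\'ordoba \cite{Cor}. A maximal flow is used to find the places at which two minimal cuts can be exchanged.

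\bigskip\textbf{Notations.}
In all proofs we work in pixel units. Thus $\Omega=(0,n)^2$, pixels are unit squares with corners in $\Z^2$, the factor $h$ in \eqref{eq:scheme} is dropped, and $\alpha$ is replaced by $\alpha n$. Squared $L^2$-norms are thereby multiplied by $n^2$. A \emph{pixel set} is a union of pixels. We write $|E|$ for the area of $E$, $\Per(E)=|D\chi_E|$ for its perimeter in $\Omega$, and $\Per_w(F)=\Reg_w(\chi_F)$. The letters $C$ and $c$ denote positive constants that may change from line to line.

We use the following standard facts (see e.g.\ \cite{CD}). Both $u$ and $u_w$ take values in $[0,1]$. The function $p=(g-u)/(\alpha n)$ satisfies
\begin{equation}\label{eq:sub}
 \int_\Omega pf\,dx\le|Df|\quad\text{for all } f\in BV(\Omega),\text{ with equality for } f=u,
\end{equation}
and for every $t$
\begin{equation}\label{eq:level}
 \{u>t\}\quad\text{minimizes}\quad E\mapsto\alpha n\Per(E)+\int_E(t-g)\,dx .
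\end{equation}
The same holds for $u_w$, $p_w=(g-u_w)/(\alpha n)$, $\Reg_w$ and $\Per_w$, within the class of pixel functions and pixel sets.

\section{Variational Analysis of the Four-Neighbour Scheme}

In this section $w=w^*$, and all constants are absolute.

\subsection{The Weights}

Put $s(x)=x_1+x_2$ and $d(x)=x_1-x_2$. For a side of the grid $\Z^2$ with midpoint $x$ let $j=\lfloor s(x)\rfloor$ and $k=\lfloor d(x)\rfloor$. Its weight is
\[
 1+a_j+a_k\ \text{ if it is horizontal},\qquad 1-a_j-a_k\ \text{ if it is vertical}.
\]
This extends \eqref{eq:star} to the whole plane. For a lattice path $\gamma$ we denote by $w(\gamma)$ the sum of the weights of its steps.

\begin{lemma}\label{le:nd}
The weights lie in $[0,2]$, and two distinct sides with a common endpoint have total weight at least $1$. In particular, $w^*$ is $2$-nondegenerate.
\end{lemma}
\begin{proof}
We have $|a|\le1/2$. Two perpendicular sides with a common endpoint share $j$ or $k$. The corresponding terms cancel, so the total weight is at least $1$. For two adjacent collinear sides both indices differ by one. Since $\dist(\theta,\Z)+\dist(\theta+\tau,\Z)$ lies in $[1-\tau,\tau]$, we have $|r(\theta)+r(\theta+\tau)|\le4\tau-2<1/2$. The map $r\mapsto r/\sqrt{2+2r^2}$ is odd and $1$-Lipschitz. Hence $|a_j+a_{j+1}|<1/2$ for all $j$, and again the total weight is at least $1$.
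\end{proof}

\begin{lemma}\label{le:G}
There are $1$-periodic real functions $G_\xi$, $|\xi|\le1/2$, with $|G_\xi|\le C$, $G_{-1/2}=-G_{1/2}$ and
\begin{equation}\label{eq:coh}
 G_\xi(\theta+\tau)-G_\xi(\theta)=1-\sqrt{\tfrac12-\xi^2}-|a(\theta)-\xi| .
\end{equation}
If $\ell\ge2$, $I\subset[-\frac12,\frac12]$ is an interval, and $J$ consists of at most $10\ell$ consecutive integers, then
\begin{equation}\label{eq:osc}
 \sum_{j\in J}\osc_{\xi\in I}G_\xi(j\tau)\le C\bigl(|I|\,\ell\sqrt{\log\ell}+\log\ell\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Let $\phi_\xi=|a-\xi|$. The variable $r$ is uniformly distributed on $[-1,1]$, and $a<\xi$ means $r<\xi/\sqrt{1/2-\xi^2}$. So the mean of $\phi_\xi$ has the $\xi$-derivative $\xi/\sqrt{1/2-\xi^2}$. It equals $1/2$ at $\xi=1/2$, and hence it is $1-\sqrt{1/2-\xi^2}$.

Both $\partial_\theta\phi_\xi$ and $\partial_\xi\phi_\xi$ have uniformly bounded variation on the circle. Therefore the Fourier coefficients satisfy $|\hat\phi_\xi(q)|\le C/q^2$ and $|\partial_\xi\hat\phi_\xi(q)|\le C/|q|$. Define
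\[
 G_\xi(\theta):=\sum_{q\ne0}\frac{\hat\phi_\xi(q)}{1-e^{2\pi iq\tau}}\,e^{2\pi iq\theta}.
\]
Since $\dist(q\tau,\Z)\ge c/|q|$, the points $q\tau$ with $|q|<2N$ are $c/N$-separated modulo one. This gives
\[
 \sum_{N\le|q|<2N}\frac1{|1-e^{2\pi iq\tau}|}\le CN\log(2N),\qquad
 \sum_{N\le|q|<2N}\frac1{|1-e^{2\pi iq\tau}|^2}\le CN^2 .
\]
By the first bound the series converges absolutely, $|G_\xi|\le C$, and the terms with $|q|>\ell$ contribute at most $C\ell^{-1}\log\ell$. Equation \eqref{eq:coh} follows by comparing coefficients, and $G_{-1/2}=-G_{1/2}$ because $\phi_{\pm1/2}=\frac12\mp a$.

Let $G^\ell_\xi$ be the sum of the terms with $|q|\le\ell$. By the second bound, the squared moduli of the coefficients of $\partial_\xi G^\ell_\xi$ add up to at most $C\log\ell$. The large sieve inequality \cite{MV}, in its dual form, states that
\[
 \sum_{j\in J}\Bigl|\sum_q c_qe^{2\pi ij\theta_q}\Bigr|^2\le(\#J+\delta^{-1})\sum_q|c_q|^2
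\]
if the $\theta_q$ are $\delta$-separated modulo one. With the Cauchy--Schwarz inequality it yields $\sum_{j\in J}|\partial_\xi G^\ell_\xi(j\tau)|\le C\ell\sqrt{\log\ell}$. Integration over $I$ completes the proof.
\end{proof}

For a unit vector $\nu$ let $\xi=\xi(\nu):=(|\nu_1|-|\nu_2|)/2$. On each quadrant, $\xi$ is a bi-Lipschitz function of the angle of $\nu$. For $x\in\Z^2$ put
\[
 \psi_\nu(x):=\begin{cases}G_\xi(s(x)\tau)+G_{1/2}(d(x)\tau)&\text{if }\nu_1\ge0,\ \nu_2\ge0,\\
 G_{1/2}(s(x)\tau)+G_\xi(d(x)\tau)&\text{if }\nu_1\ge0,\ \nu_2\le0,\end{cases}
\]
and $\psi_{-\nu}:=-\psi_\nu$. These definitions agree on the coordinate axes, because $G_{-1/2}=-G_{1/2}$. Finally let
\[
 B_\nu(x):=\nu\cdot x+\psi_\nu(x).
\]

\begin{lemma}\label{le:cal}
Let $x,y\in\Z^2$.
\begin{enumerate}
\item For every unit vector $\nu$ and every lattice path $\gamma$ from $x$ to $y$, the \emph{excess} $\ve_\nu(\gamma):=w(\gamma)-B_\nu(y)+B_\nu(x)$ is nonnegative.
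\item In a closed quadrant that contains $y-x$ there is a unit vector $\nu$ such that $\ve_\nu(\gamma^*)=0$ for some monotone lattice path $\gamma^*$ from $x$ to $y$. On this quadrant, $B_\mu(y)-B_\mu(x)$ is a concave function of $\xi(\mu)$.
\end{enumerate}
In particular $w(\gamma)\ge|y-x|-C$ and $w(\gamma^*)\le|y-x|+C$.
\end{lemma}
\begin{proof}
The reflection $x_2\mapsto-x_2$ exchanges $s$ and $d$ and preserves the weights. Using it and the reversal of paths, we may work in the first quadrant. By \eqref{eq:coh}, the increment of $B_\nu$ is $1+\xi-|a_j-\xi|+a_k$ for a step to the right, and $1-\xi-|a_j-\xi|-a_k$ for a step upwards. So the excess of a single step is
\begin{equation}\label{eq:slack}
\begin{array}{ll@{\qquad}ll}
 2(a_j-\xi)_+&\text{(right)},&2+2a_k+2\min(a_j,\xi)&\text{(left)},\\[2pt]
 2(\xi-a_j)_+&\text{(up)},&2-2a_k-2\max(a_j,\xi)&\text{(down)}.
\end{array}
\end{equation}
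These numbers are nonnegative and the excess is additive, which proves the first assertion.

A monotone path from $x$ to $y$ makes one step for each $j$ with $s(x)\le j<s(y)$. Let $\gamma^*$ step to the right at the $y_1-x_1$ indices with the smallest $a_j$, and upwards at the others. Choose $\xi\in[-\frac12,\frac12]$ between these two groups of values. Then all steps have excess zero. Concavity holds because, up to a term independent of $\xi$,
\[
 B_\mu(y)-B_\mu(x)=\xi\,d(y-x)-\sum_{s(x)\le j<s(y)}|a_j-\xi|,\qquad\xi=\xi(\mu).
\]
The last two estimates follow from $|\psi_\nu|\le C$.
\end{proof}

\subsection{The Approximation of Curves}

We write $|\gamma|$ for the Euclidean length of a polygonal path. For two such paths with the same endpoints, let $\Area(\gamma,\gamma')$ be the area of the set of points around which the closed path $\gamma-\gamma'$ has odd winding number. This quantity satisfies the triangle inequality and is subadditive under concatenation. For every straight line $\Sigma$,
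\begin{equation}\label{eq:proj}
 \Area(\gamma,\gamma')\le\int_\gamma\dist(\cdot,\Sigma)+\int_{\gamma'}\dist(\cdot,\Sigma),
\end{equation}
since every point with nonzero winding number lies on the perpendicular from some point of the two paths to $\Sigma$.

In the next two lemmas $\ell\ge2$ is an integer, $m\ge\max(1,\sqrt{\log\ell})$, and $\vt:=m/\ell\le1/10$. Let $\omega_{\nu,K}(x)$ be the oscillation of $\psi_\mu(x)$ over all $\mu$ whose angle with $\nu$ is at most $K\vt$. We call $X\subset\Z^2$ \emph{aligned with $\nu$} if its diameter is at most $3\ell$ and
\[
 |\nu^\perp\cdot(y-x)|\le\tfrac14|y-x|+C_1\qquad\text{for all }x,y\in X .
\]
If $x$ precedes $y$ on a lattice path with $\ve_\nu\le1$, then $|y-x|\le\nu\cdot(y-x)+C$ by Lemma~\ref{le:cal}, and so $|\nu^\perp\cdot(y-x)|^2\le C|y-x|$. We can therefore fix $C_1\ge2$ such that the vertex set of every lattice path with at most $3\ell$ steps and $\ve_\nu\le1$ is aligned with $\nu$.

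\begin{lemma}\label{le:avg}
If $X$ is aligned with $\nu$, $K\ge1$ and $K\vt\le1/10$, then
\[
 \sum_{x\in X}\omega_{\nu,K}(x)\le CKm^2 .
\]
\end{lemma}
\begin{proof}
The arc of directions in question meets at most two quadrants, and it suffices to bound the oscillation over each of the two parts. By symmetry we consider a nonempty part in the first quadrant. There only the term $G_\xi(s(x)\tau)$ varies, and $\xi$ stays in an interval of length at most $2K\vt$. The angle between $\nu$ and $(1,1)$ is at most $\pi/4+1/10$. Hence $s(x)=s(y)$ implies $|\nu^\perp\cdot(y-x)|\ge|y-x|/2$, and for $x,y\in X$ this forces $|y-x|\le4C_1$. So $s$ takes each value at most $C$ times on $X$, and \eqref{eq:osc} applies.
\end{proof}

\begin{lemma}\label{le:tube}
Let $\gamma$ be a lattice path from $x$ to $y$ with at most $3\ell$ steps. Let $\nu$ and $\gamma^*$ be as in Lemma~\ref{le:cal}, and put $\ve=\ve_\nu(\gamma)=w(\gamma)-w(\gamma^*)$. Then
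\[
 \Area(\gamma,\gamma^*)\le C\ell\,(m+\ve/\vt).
\]
Moreover, there is a line $\Sigma$ parallel to $\nu$ such that every vertex $v$ of $\gamma$ satisfies
\[
 \dist(v,\Sigma)\le Cm+C\bigl(\ve+\omega_{\nu,1}(v)\bigr)/\vt .
\]
\end{lemma}
\begin{proof}
We work in the first quadrant. Choose $\mu$ in this quadrant at the angle $\vt$ from $\nu$, and put $\xi=\xi(\nu)$, $\xi'=\xi(\mu)$ and $\Phi=B_\mu-B_\nu$. Along any path the increment of $\Phi$ is $\ve_\nu-\ve_\mu\le\ve_\nu$. Hence every vertex $v$ of $\gamma$ or $\gamma^*$ satisfies
\[
 \Phi(y)-\ve\le\Phi(v)\le\Phi(x)+\ve .
\]
Further, $\Phi(x)-\Phi(y)=\ve_\mu(\gamma^*)$. By \eqref{eq:slack}, a step of $\gamma^*$ contributes to this number only if $a_j$ lies between $\xi$ and $\xi'$, and then it contributes at most $2|\xi-\xi'|$. The points $j\tau$ concerned are $c/\ell$-separated modulo one, and $a$ consists of two monotone branches with $|a'|\ge c$. So there are at most $C(\ell\vt+1)\le Cm$ such steps, and we obtain
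\begin{equation}\label{eq:Phi}
 |\Phi(v)-\Phi(x)|\le Cm\vt+\ve .
\end{equation}

Now $\Phi=(\xi'-\xi)\bigl(d-\varphi(s)\bigr)$ with a $1$-Lipschitz function $\varphi$, and $|\xi'-\xi|\ge c\vt$. By \eqref{eq:Phi} both paths lie in a band of width $C(m+\ve/\vt)$ around a translate of the graph $d=\varphi(s)$, over an $s$-interval of length $C\ell$. The winding number vanishes outside this band, which proves the first estimate.

For the second estimate we write
\[
 \Phi(v)-(\mu-\nu)\cdot x=\pm\sin\vt\;\nu^\perp\cdot(v-x)+O(\vt^2\ell)+\psi_\mu(v)-\psi_\nu(v)
\]
and use \eqref{eq:Phi} together with $\vt^2\ell=m\vt$.
\end{proof}

\begin{proposition}\label{pr:curves}
There is $\Lambda_0>0$ such that the following holds for $0<\Lambda\le\Lambda_0$ and $m=\sqrt{\log(1/\Lambda)}$.
\begin{enumerate}
\item For every lattice path $\gamma_0$ there is a polygonal path $\gamma'$ with the same endpoints and
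\[
 |\gamma'|+\Lambda\Area(\gamma',\gamma_0)\le(1+Cm\Lambda)\,w(\gamma_0)+Cm .
\]
\item For every polygonal path $\gamma_0$ with endpoints in $\Z^2$ there is a lattice path $\gamma'$ with the same endpoints and
\[
 w(\gamma')+\Lambda\Area(\gamma',\gamma_0)\le(1+Cm\Lambda)\,|\gamma_0|+Cm .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\ell=\lceil\sqrt{\eta m/\Lambda}\rceil$, where $\eta\in(0,1)$ is an absolute constant that is fixed below. If $\Lambda_0$ is small, then $\log\ell\le m^2$, the numbers $\vt$ and $m\vt$ are as small as we wish, and
\begin{equation}\label{eq:par}
 \eta\vt\le\Lambda\ell\le2\eta\vt .
\end{equation}
By Lemma~\ref{le:cal} and $\Lambda\ell^2\le2m$, a piece of length $O(\ell)$ can be replaced by a segment, or by a path $\gamma^*$, at the cost $Cm$. This disposes of short paths and of the two ends of long ones. The remaining part will be cut into $k$ pieces of length comparable to $\ell$. Since $km\vt\le Cm\Lambda\,k\ell$, it suffices to lose at most $Cm\vt$ per piece.

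We begin with the first assertion. Let $\gamma$ minimize $w(\gamma)+\Lambda\Area(\gamma,\gamma_0)$ up to an error $1/\ell$ among lattice paths with the given endpoints. By the triangle inequality it suffices to approximate $\gamma$. We may assume that no step of $\gamma$ reverses the preceding one. By Lemma~\ref{le:nd}, any $N$ consecutive steps then have weight at least $\lfloor N/2\rfloor$.

Let $v_0,v_1,\dots$ be the vertices of $\gamma$, and let $\gamma^i$ be the subpath from $v_{2i\ell}$ to $v_{(2i+3)\ell}$. Lemma~\ref{le:tube} gives a direction $\nu_i$, an excess $\ve_i$ and a line $\Sigma_i$ for $\gamma^i$. Replacing $\gamma^i$ by the corresponding path $\gamma^*$ and using \eqref{eq:par}, we find
\[
 \ve_i\le C\Lambda\ell(m+\ve_i/\vt)+1/\ell\le C\eta\,(m\vt+\ve_i)+1/\ell ,
\]
with $C$ independent of $\eta$. We fix $\eta$ such that $C\eta\le1/2$. Then $\ve_i\le Cm\vt<1$. In particular $\gamma^i$ contains no closed subpath, and its vertex set is aligned with $\nu_i$. If $v'$ comes at least $\ell/2$ steps after $v$ on $\gamma^i$, then
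\begin{equation}\label{eq:adv}
 \nu_i\cdot(v'-v)\ge\ell/4-C\ge\ell/5 .
\end{equation}
Lemmas~\ref{le:avg} and~\ref{le:tube} give
\begin{equation}\label{eq:mean}
 \sum_{v\in\gamma^i}\dist(v,\Sigma_i)\le C\ell m .
\end{equation}

The paths $\gamma^{i-1}$ and $\gamma^i$ share the vertices $v_{2i\ell},\dots,v_{(2i+1)\ell}$. By \eqref{eq:mean}, three quarters of them are within $Cm$ of both $\Sigma_{i-1}$ and $\Sigma_i$. Two of these are at least $\ell/2$ steps apart, so \eqref{eq:adv} yields $|\nu_i-\nu_{i-1}|\le C\vt$. By Lemma~\ref{le:avg} we can now choose a shared vertex $y_i$ that is within $Cm$ of both lines and satisfies
\[
 |\psi_{\nu_i}(y_i)-\psi_{\nu_{i-1}}(y_i)|\le Cm^2/\ell=Cm\vt .
\]
Let $\gamma'$ be the polygon through the points $y_i$. By \eqref{eq:adv},
\[
 |y_{i+1}-y_i|\le\nu_i\cdot(y_{i+1}-y_i)+Cm\vt .
\]
The part of $\gamma$ between $y_i$ and $y_{i+1}$ has weight at least
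\[
 \nu_i\cdot(y_{i+1}-y_i)+\psi_{\nu_i}(y_{i+1})-\psi_{\nu_i}(y_i).
\]
In the sum over $i$, the terms with $\psi$ cancel up to $Cm\vt$ per piece and a constant at the ends. By \eqref{eq:proj} and \eqref{eq:mean}, each piece contributes at most $C\Lambda\ell m\le Cm\vt$ to $\Lambda\Area(\gamma',\gamma)$. This proves the first assertion.

For the second assertion let $\gamma$ minimize $|\gamma|+\Lambda\Area(\gamma,\gamma_0)$ up to $1/\ell$ among polygonal paths with the given endpoints, and parametrize it by arc length. Consider a subarc of length at most $2\ell$ that is longer than its chord by $\ve$. Arc and chord lie in an ellipse with semi-axes at most $\ell$ and $\sqrt{\ve\ell}$. Hence $\ve\le\pi\Lambda\ell\sqrt{\ve\ell}+1/\ell$, which gives $\ve\le Cm\vt$. Consequently the chord from $\gamma(i\ell)$ to $\gamma((i+1)\ell)$ has length $\ell-O(m\vt)$ and encloses an area at most $C\ell m$ with its arc. The directions $\nu_i$ of these chords satisfy $|\nu_{i+1}-\nu_i|\le C\vt$.

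Let $K$ be a large absolute constant. The lattice points within distance $1$ of the middle third of the $i$-th chord form a set aligned with $\nu_i$, and there are at least $c\ell$ of them. By Lemma~\ref{le:avg} one of them, $y_i$, satisfies
\begin{equation}\label{eq:good}
 \omega_{\nu_i,2K}(y_i)\le CKm\vt .
\end{equation}
The vector $y_{i+1}-y_i$ has length in $[\ell/2,2\ell]$, and its direction $\mu_i$ is within $C\vt$ of $\nu_i$ and $\nu_{i+1}$. Put $\Psi(\mu)=B_\mu(y_{i+1})-B_\mu(y_i)$. If $\mu$ makes the angle $K\vt$ with $\mu_i$, then \eqref{eq:good} gives
\[
 \Psi(\mu)-\Psi(\mu_i)\le-cK^2m\vt+CKm\vt<0,
\]
once $K$ is fixed large enough.

Let $\nu_i^*$ and $\gamma_i^*$ be given by Lemma~\ref{le:cal} for the points $y_i$ and $y_{i+1}$. The direction $\nu_i^*$ maximizes $\Psi$. By concavity, its angle with $\mu_i$ is less than $K\vt$. Let $\gamma'$ be the concatenation of the paths $\gamma_i^*$, and let $\bar y_i$ be a point of the $i$-th chord with $|y_i-\bar y_i|\le1$. Then
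\[
 w(\gamma_i^*)=\nu_i^*\cdot(\bar y_{i+1}-\bar y_i)+R_{i+1}(\nu_i^*)-R_i(\nu_i^*),\qquad
 R_i(\nu):=\nu\cdot(y_i-\bar y_i)+\psi_\nu(y_i).
\]
By \eqref{eq:good} we have $|R_i(\nu_{i-1}^*)-R_i(\nu_i^*)|\le Cm\vt$. So the sum of the $w(\gamma_i^*)$ exceeds the length of the polygon through the $\bar y_i$ by at most $Cm\vt$ per piece and a constant. That polygon, completed by the two endpoints of $\gamma$, is not longer than $\gamma$.

Finally, Lemmas~\ref{le:avg} and~\ref{le:tube} provide a line for which \eqref{eq:mean} holds along $\gamma_i^*$. By \eqref{eq:good} this line passes within $Cm$ of $y_i$ and $y_{i+1}$. Thus, by \eqref{eq:proj}, $\gamma_i^*$ encloses an area at most $C\ell m$ with its chord. The polygons through the $y_i$ and through the $\gamma(i\ell)$ also enclose an area at most $C\ell m$ per piece. Since $\Lambda\ell m\le Cm\vt$, the proof is complete.
\end{proof}

\subsection{The Error Estimate}

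\begin{proposition}\label{pr:sets}
Let $n\ge2$, and let $\Lambda$ and $m$ be as in Proposition~\ref{pr:curves}. For every pixel set $F\subset\Omega$ there is a set $E\subset\Omega$ with
\[
 \Per(E)+\Lambda|E\sd F|\le(1+Cm\Lambda)\Per_w(F).
\]
For every set $E\subset\Omega$ of finite perimeter there is a pixel set $F\subset\Omega$ with
\[
 \Per_w(F)+\Lambda|E\sd F|\le(1+Cm\Lambda)\Per(E).
\]
\end{proposition}
\begin{proof}
The boundary of $F$ in $\Omega$ splits into simple lattice curves $\gamma_i$ without common sides, each of which is closed or ends on $\partial\Omega$. Let $F_i$ be the smaller of the two parts into which $\gamma_i$ divides $\Omega$. Up to taking the complement, $F$ is the symmetric difference of the $F_i$. Perimeters are subadditive under symmetric differences, so we may treat each $F_i$ separately.

The relative isoperimetric inequality and Lemma~\ref{le:nd} give $|F_i|\le Cw(\gamma_i)^2$. If $w(\gamma_i)\le c/\Lambda$, we can therefore replace $F_i$ by the empty set. Otherwise we take $\gamma_i'$ from Proposition~\ref{pr:curves}. The additive error $Cm$ is then at most $Cm\Lambda w(\gamma_i)$. Let $Z_i$ be the set of points of $\Omega$ around which $\gamma_i-\gamma_i'$ has odd winding number. The essential boundary of $F_i\sd Z_i$ in $\Omega$ is contained in $\gamma_i'$, so this set has the required property.

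For the second assertion we may assume that $E$ is polygonal. Indeed, polygonal sets approximate $E$ in area and perimeter, and there are only finitely many pixel sets. The argument is then the same. Before applying Proposition~\ref{pr:curves} to a long curve, we move its endpoints to $\Z^2$. For an arc we add two segments of length at most $1$ along $\partial\Omega$. For a closed curve we add one segment of length at most $1$, traversed twice.
\end{proof}

\begin{theorem}\label{th:upper}
There is an absolute constant $C$ such that for all $n\ge2$ and $0<\alpha\le1$ the scheme \eqref{eq:star} satisfies
\[
 \Err(w^*,\alpha)\le C\,\alpha^{-1/2}\,h^{1/2}\Bigl(\log\frac1h\Bigr)^{1/4}.
\]
\end{theorem}
\begin{proof}
Let $\Lambda=1/(\alpha n)$. If $\Lambda>\Lambda_0$, the claim follows from $|u_w-u|\le1$. Otherwise let $\kappa=Cm\Lambda$ be the relative error in Proposition~\ref{pr:sets}, and note that $m\le\sqrt{\log n}$.

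The functions $p$ and $p_w$ are bounded by $\Lambda$. For a pixel set $F$ and the corresponding set $E$, \eqref{eq:sub} gives
\[
 \int_Fp\,dx\le\int_Ep\,dx+\Lambda|E\sd F|\le(1+\kappa)\Per_w(F).
\]
By the coarea formula, $\int pu_w\,dx\le(1+\kappa)\Reg_w(u_w)$. In the same way $\int p_wu\,dx\le(1+\kappa)|Du|$. With the equality cases of \eqref{eq:sub} we conclude that
\[
 \int_\Omega(u-u_w)^2\,dx=\alpha n\int_\Omega(p_w-p)(u-u_w)\,dx\le\kappa\,\alpha n\bigl(|Du|+\Reg_w(u_w)\bigr).
\]
Comparison of both minimizers with the constant $1/2$ bounds the right hand side by $\kappa n^2/4$. Division by $n^2$ returns us to the unit square.
\end{proof}

\section{The Accuracy of General Nondegenerate Schemes}

We now show that the minimal cuts of a nondegenerate scheme cannot follow most straight lines more closely than $c\sqrt{\log n}$ pixels on average. Throughout, $L$ is a large power of two. A pair $l=(p,q)\in[0,1)\times[0,L)$ stands for the line $l(x)=px+q$, and $H_l$ is the half-plane below it.

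\subsection{Irregularities of Consistent Families}

The following lemma contains the source of the logarithm. A \emph{mark} is a triple $(x,y,\sigma)$, where $(x,y)\in\Z^2$, $0\le x<L$, and the \emph{label} $\sigma$ belongs to a fixed set with at most $A_1$ elements.

\begin{lemma}\label{le:roth}
Let $A_1,M\ge1$, and let $\Theta\subset[0,1)\times[0,L)$ have measure at least $L/2$. Suppose that a function $Y_l\in L^1(0,L)$ and a set of marks are assigned measurably to each $l\in\Theta$, with the following properties.
\begin{enumerate}
\item We have $\int_0^L|Y_l-l|\,dx\le ML$, and $|y-l(x)|\le M$ for every mark $(x,y,\sigma)$ of $l$.
\item The line $l$ has at least $L/A_1$ marks. If $J$ is an interval with $|J|\ge L^{2/3}$, then at most $A_1|J|$ of them have their abscissa in $J$.
\item If $l$ and $l'$ have two common marks with abscissae $x<x'$, then $Y_l=Y_{l'}$ almost everywhere on $(x+L^{2/3},x'-L^{2/3})$.
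\end{enumerate}
Then $M\ge c\sqrt{\log L}$ for $L\ge L_0$, where $c$ and $L_0$ depend only on $A_1$.
\end{lemma}
\begin{proof}
Assume that $M^2\le\ve\log L$. We choose first a small power of two $\eta$, then $\ve$, and then $L_0$. The constants $c$ and $C$ below depend only on $A_1$. The scale $T$ runs through the powers of two in $[L^{2/3},L^{5/6}]$, of which there are at least $c\log L$.

\emph{Oscillation along a line.} Let $D_l=Y_l-l$. For a dyadic interval $J\subset[0,L)$ with left half $J_-$ and right half $J_+$ put
\[
 d_J(l)=\frac1{|J|}\Bigl(\int_{J_+}D_l\,dx-\int_{J_-}D_l\,dx\Bigr).
\]
Consider the maximal dyadic intervals on which the mean of $|D_l|$ exceeds $M/\sqrt\ve$. Their total length is at most $\sqrt\ve L$. Replace $D_l$ by its mean on each of them. The new function is bounded by $2M/\sqrt\ve$ and has $L^1$-norm at most $ML$. It has the same coefficient $d_J$ for every $J$ that is not contained in one of these intervals. Summing over such $J$, Bessel's inequality gives
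\[
 \sum_J|J|\,d_J(l)^2\le2M^2L/\sqrt\ve\le2\sqrt\ve\,L\log L .
\]
Call a mark of $l$ \emph{flat} for $l$ at scale $T$ if the dyadic interval $J$ of length $T$ that contains its abscissa satisfies $|d_J(l)|\le\eta/20$. By the second property, $l$ has at most $C\sqrt\ve\,\eta^{-2}L$ marks that are not flat, on average over $T$.

\emph{Distribution of the slopes through a mark.} At most $CL^2$ marks occur at all. For a mark $z$ let $\mu_z(p)$ be the measure of the set of $q$ such that $z$ is a mark of $(p,q)\in\Theta$, and write $\mu_z(I)=\int_I\mu_z\,dp$. Then
\[
 0\le\mu_z\le2M,\qquad cL^2\le\sum_z\mu_z([0,1))\le CL^2 .
\]
Let $I$ run through the dyadic subintervals of $[0,1)$ of length $\eta/T$, and let $I_1,\dots,I_4$ be the quarters of $I$ from left to right. Orthogonality of dyadic martingale differences gives
\[
 \sum_T\sum_{z,I,i}\frac4{|I|}\Bigl(\mu_z(I_i)-\frac{\mu_z(I)}4\Bigr)^2\le2\sum_z\int_0^1\mu_z^2\,dp\le CML^2 .
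\]
By the Cauchy--Schwarz inequality and $M\le\ve\log L$, the sum $\sum_{z,I,i}|\mu_z(I_i)-\mu_z(I)/4|$ is at most $C\sqrt\ve L^2$ on average over $T$.

Define $\mu_z^\flat$ like $\mu_z$, but counting only those lines for which $z$ is flat at scale $T$. If $\ve$ is small in terms of $\eta$, the two estimates above provide a scale $T$ with
\[
 \sum_{z,I}\min\bigl(\mu_z^\flat(I_1),\mu_z^\flat(I_4)\bigr)\ge\frac14\sum_z\mu_z([0,1))-C\sqrt\ve\,\eta^{-2}L^2\ge cL^2 .
\]
The sum on the left has at most $CL^2T/\eta$ terms. Hence
\begin{equation}\label{eq:pairs}
 \sum_{z,I}\mu_z^\flat(I_1)\,\mu_z^\flat(I_4)\ge c\,\eta L^2/T .
\end{equation}

\emph{Overlaps.} The left hand side of \eqref{eq:pairs} is the number of marks that are flat for both $l=(p,q)$ and $l'=(p',q')$, integrated over all pairs with $p\in I_1$ and $p'\in I_4$ for some $I$. Fix such a pair, and let $x$ and $x'$ be the least and the greatest abscissa of a common mark. If a dyadic interval $J$ of length $T$ lies in $(x+L^{2/3},x'-L^{2/3})$, then $D_l-D_{l'}=l'-l$ on $J$. Therefore
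\[
 d_J(l)-d_J(l')=(p'-p)T/4\ge\eta/8 ,
\]
and no mark over $J$ is flat for both lines. So all marks that are flat for both have their abscissa within $2T$ of $x$ or $x'$, and there are at most $CT$ of them.

A common mark exists only if $|q-q'|\le2M+\eta L/T$, and this bound is at most $2\eta L/T$ for large $L$. The pairs concerned thus have measure at most $C\eta^2L^2/T^2$. We conclude that the left hand side of \eqref{eq:pairs} is at most $C\eta^2L^2/T$. For small $\eta$ this is a contradiction.
\end{proof}

\subsection{Minimal Sets}

Let $w$ be $A$-nondegenerate. In this subsection constants depend only on $A$. After an integer translation, let $Q=[-5L,5L]^2$ be a square in $\Omega$ at distance at least $L$ from $\partial\Omega$. A pixel set $F$ is \emph{minimal in $Q$} if it minimizes $\Per_w$ among the pixel sets that agree with it outside $Q$, and is contained in every other such minimizer.

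We use chains, that is, real linear combinations of oriented sides. The boundary $\partial\gamma$ of a chain is a linear combination of lattice points, and the sum of the coefficients of such a combination is called its \emph{charge}. Functions on lattice points are extended linearly to these combinations. For a pixel function $V$ let $\partial V=\sum_PV(P)\,\partial P$, with $\partial P$ oriented clockwise, and let $\partial F=\partial\chi_F$.

For each pair $e=\{P,P'\}$ in the stencil we fix an order and a shortest sequence of laterally adjacent pixels from $P$ to $P'$. We say that $e$ \emph{crosses} the sides between consecutive pixels of this sequence. Adding the coefficients of a chain $\gamma$ on these sides, with the appropriate signs, defines a number $\langle e,\gamma\rangle$ such that
\[
 \langle e,\partial V\rangle=V(P')-V(P),\qquad\text{and so}\qquad\Reg_w(V)=\sum_ew_e|\langle e,\partial V\rangle| .
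\]
Two sides are \emph{close} if their midpoints have distance at most $2A$. Sides with a common endpoint are close, and so are sides crossed by the same pair. A \emph{part} $\gamma$ of $\partial F$ is the sum of some of its oriented sides, and $|\gamma|$ is their number. The \emph{clusters} of a part are its connected components with respect to closeness. Finally, $\cut(\gamma)$ is the number of sides of $\gamma$ that are close to a side of $\partial F-\gamma$.

\begin{lemma}\label{le:min}
Let $F$ be minimal in $Q$.
\begin{enumerate}
\item If $V$ is a pixel function that vanishes outside $Q$, then $\Reg_w(\chi_F+V)\ge\Reg_w(\chi_F)$. Equality implies $V\ge0$.
\item There is a $C$-Lipschitz function $B$ on $Q\cap\Z^2$ such that every part $\gamma$ of $\partial F$ in $Q$ satisfies
\begin{equation}\label{eq:flow}
 c|\gamma|\le B(\partial\gamma)+C\cut(\gamma).
\end{equation}
In particular, $\cut(\gamma)>0$ for every such part $\gamma\ne0$.
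\item If $v$ is a vertex of $\partial F$, $D\ge C$ and $v+[-D,D]^2\subset Q$, then $F$ and its complement both occupy an area at least $cD^2$ in this square.
\end{enumerate}
\end{lemma}
\begin{proof}
The inequality in the first assertion follows from the coarea formula. Suppose that equality holds. For almost all $t\in(0,1)$ the set $\{\chi_F+V>t\}$ is then a minimizer, and so it contains $F$. For almost all $t<0$ the subset $\{\chi_F+V\le t\}$ of $Q$ has $\Per_w=0$, and so it is empty by (N2). Hence $V\ge0$.

The optimality condition for this convex problem provides numbers $\zeta_e$, which form a maximal flow, with
\[
 |\zeta_e|\le w_e,\qquad\zeta_e\langle e,\partial F\rangle=w_e|\langle e,\partial F\rangle|,\qquad
 \sum_e\zeta_e\langle e,\partial P\rangle=0\ \text{ for all }P\subset Q .
\]
The functional $\gamma\mapsto\sum_e\zeta_e\langle e,\gamma\rangle$ thus vanishes on all cycles in $Q$. On chains in $Q$ it therefore equals $B(\partial\gamma)$ for some function $B$, which is $C$-Lipschitz by (N1).

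Let $\gamma$ be a part of $\partial F$ in $Q$. Unless $e$ crosses both $\gamma$ and $\partial F-\gamma$, we have $\zeta_e\langle e,\gamma\rangle=w_e|\langle e,\gamma\rangle|$. Therefore
\[
 \sum_ew_e|\langle e,\gamma\rangle|\le B(\partial\gamma)+C\cut(\gamma).
\]
Every side of $\gamma$ that is not counted in $\cut(\gamma)$ shares an endpoint with another side of $\gamma$. By (N2) the left hand side is at least $c(|\gamma|-\cut(\gamma))$, and \eqref{eq:flow} follows. If $\cut(\gamma)=0$, then $\partial\gamma=0$, and hence $\gamma=0$.

It follows that the cluster of $\partial F$ through $v$ leaves $Q$. By (N2), the pairs inside $v+[-D/3,D/3]^2$ then contribute at least $cD$ to $\Per_w(F)$. For an integer $\rho\in[D/3,2D/3]$, remove $v+[-\rho,\rho]^2$ from $F$. This saves at least $cD$. It costs at most $C$ times the area of $F$ in the frame of width $A$ around the removed square. By minimality this area is at least $cD$, and summation over $\rho$ proves the third assertion for $F$. For the complement we add the square to $F$ instead.
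\end{proof}

The next proof uses the level sets of $B$ as cross sections of $\partial F$. Many of them meet $\partial F$ in a set of bounded diameter, and at such places two minimal sets can be exchanged.

\begin{proposition}\label{pr:dev}
Let $M\ge1$. Suppose that for all $l$ in a subset of $[0,1)\times[0,L)$ of measure at least $L/2$ there is a set $F$ that is minimal in $Q$ and satisfies
\begin{equation}\label{eq:near}
 |(F\sd H_l)\cap Q|\le ML .
\end{equation}
Then $M\ge c\sqrt{\log L}$, provided that $L\ge L_0(A)$.
\end{proposition}
\begin{proof}
We may assume $M\le\sqrt{\log L}$. Fix $l$ and $F$ with \eqref{eq:near}, and take $B$ from Lemma~\ref{le:min}.

\emph{Step 1: confinement and monotonicity.} Suppose that a vertex $v\in[-4L,4L]^2$ of $\partial F$ has vertical distance at least $D$ from $l$, where $C\le D\le L$. The square $v+[-D/3,D/3]^2$ lies on one side of $l$, so by Lemma~\ref{le:min}
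\begin{equation}\label{eq:dens}
 \bigl|(F\sd H_l)\cap(v+[-D/3,D/3]^2)\bigr|\ge cD^2 .
\end{equation}
Hence $D\le C\sqrt{ML}$. Thus, within $[-4L,4L]^2$, the chain $\partial F$ lies in the strip of vertical half-width $L^{3/5}$ around $l$. Let $S=(-L,2L)\times(-4L,4L)$. By \eqref{eq:near}, the sets $F$ and $H_l$ agree in $S$ outside the strip. Let $\Gamma$ consist of the sides of $\partial F$ with midpoints in $S$. The chain $\partial\Gamma$ has charge $-1$ on the left edge of $S$, charge $1$ on the right edge, and vanishes elsewhere.

Let $v,v'$ be vertices of $\Gamma$ with $v_1<v_1'$, and let $\gamma$ consist of the sides of $\Gamma$ whose midpoints have abscissa in $(v_1,v_1')$. Then $|\gamma|\ge v_1'-v_1$ and $\cut(\gamma)\le CL^{3/5}$. Let $\hat H$ be the union of the pixels with centres in $H_l$, and let $\hat\gamma$ be the corresponding part of $\partial\hat H$. It is a path whose ends are within $CL^{3/5}$ of $v$ and $v'$. The boundary of the restriction of $\chi_F-\chi_{\hat H}$ to $(v_1,v_1')\times(-4L,4L)$ is a cycle, and it differs from $\gamma-\hat\gamma$ by at most $CL^{3/5}$ vertical sides. Hence $B(\partial\gamma)=B(v')-B(v)+O(L^{3/5})$. From \eqref{eq:flow} we obtain
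\begin{equation}\label{eq:mono}
 B(v')-B(v)\ge c(v_1'-v_1)-CL^{3/5},\qquad\text{and also}\qquad|\Gamma|\le CL .
\end{equation}

\emph{Step 2: narrow cross sections.} The \emph{level} of a side of $\Gamma$ is the value of $B$ at its initial vertex. Fix a constant $b\ge1$ such that the levels of close sides differ by at most $b$. Let $\Gamma_t$ consist of the sides of level less than $t$, and let $N_t$ be the set of sides with level in $[t-b,t+b]$.

Choose two vertices of $\Gamma$ with abscissae $L/4$ and $3L/4$, and let $\mathcal T$ be the set of integers between the values of $B$ at these vertices. By \eqref{eq:mono}, $\#\mathcal T\ge cL$. If $t$ is within a bounded distance of $\mathcal T$, then $\Gamma_t$ contains all sides of $\Gamma$ to the left of $L/8$ and none to the right of $7L/8$. Thus $\partial\Gamma_t$ is the sum of the left end of $\partial\Gamma$ and a combination $\kappa_t$ of charge $1$. At a vertex of $\kappa_t$, sides of $\Gamma_t$ and of $\Gamma-\Gamma_t$ meet, so all sides of $\Gamma$ at this vertex belong to $N_t$. In particular $|B-t|\le b$ on the support of $\kappa_t$, and the absolute values of its coefficients add up to at most $2\#N_t$.

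By \eqref{eq:mono}, $\sum_{t\in\Z}\#N_t\le CL$. Hence there is a constant $K$ such that $\#N_t>K$ for at most $\#\mathcal T/4$ integers $t$. Let $\rho$ be an integer constant that is large compared with $K$. For at least half of all $t\in\mathcal T$ we have $\#N_{t-\rho}\le K$ and $\#N_{t+\rho}\le K$. Fix such a $t$, and let $\gamma_i$ be the clusters of $\Gamma_{t+\rho}-\Gamma_{t-\rho}$.

The sides counted in $\cut(\gamma_i)$ belong to $N_{t-\rho}\cup N_{t+\rho}$. Different clusters have no common vertex. Therefore $\partial\gamma_i$ is a portion of $\kappa_{t+\rho}$ minus a portion of $\kappa_{t-\rho}$. Both portions have the same integer charge $k_i$, and $\sum_ik_i=1$. Now \eqref{eq:flow} gives
\[
 c|\gamma_i|\le2\rho k_i+CK .
\]
For large $\rho$ this excludes $k_i<0$. So exactly one cluster has $k_i=1$, and it has at most $C\rho$ sides. Every other cluster has at most $CK$ sides. Since its cut is positive, it meets $N_{t-\rho}\cup N_{t+\rho}$, and for large $\rho$ it cannot reach $N_t$. We conclude that the nonempty set $N_t$ lies in a single cluster of bounded size.

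\emph{Step 3: the marks.} For each such $t$ let $v_t$ be the initial vertex of a side in $N_t$. There is a constant $\rho_1$ such that all sides in $N_t$ have their midpoints within $\rho_1$ of $v_t$. The \emph{window} at $v_t$ is the set of all sides of the grid with midpoints within $\rho_1+2A$ of $v_t$. We give $l$ a mark at $v_t$. Its label is the pair of restrictions of $\Gamma$ and $\Gamma_t$ to the window, translated by $-v_t$. The number of possible labels is bounded.

Since $B$ is Lipschitz and $|B(v_t)-t|\le b$, a set of diameter $D\ge1$ contains $v_t$ for at most $CD$ values of $t$. So there are at least $cL$ distinct marks, and at most $C|J|$ of them lie over an interval $J$ with $|J|\ge L^{2/3}$.

Consider the points $v_t$ whose vertical distance from $l$ lies in $[D,2D)$, where $D\ge C$. By \eqref{eq:near} and \eqref{eq:dens}, a maximal $D$-separated subset of them has at most $CML/D^2$ elements. These points therefore account for at most $CML/D$ marks. Summing over dyadic $D$, we see that $cL$ marks remain if we discard those at vertical distance greater than $C_2M$ from $l$, where $C_2$ is a large constant.

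Let $Y_l(x)+4L$ be the length of the vertical section of $F\cap S$ at $x$. By \eqref{eq:near}, $\int_0^L|Y_l-l|\,dx\le ML$. The first two hypotheses of Lemma~\ref{le:roth} now hold, with $C_2M$ in place of $M$. If we fix one function $B$ for each of the finitely many sets $F$, all remaining choices are made from finite sets, and they can be made measurably in $l$.

\emph{Step 4: the exchange.} Let $l$ and $\tilde l$, with sets $F$ and $\tilde F$, have common marks at $v$ and $v'$, where $v_1'-v_1\ge2L^{2/3}$. Let $t,t'$ and $\tilde t,\tilde t'$ be the corresponding levels. By \eqref{eq:mono}, both $t'-t$ and $\tilde t'-\tilde t$ are at least $cL^{2/3}$. Put
\[
 \gamma=\Gamma_{t'}-\Gamma_t,\qquad\tilde\gamma=\tilde\Gamma_{\tilde t'}-\tilde\Gamma_{\tilde t}.
\]
Since the labels agree, we have $\gamma=\tilde\gamma$ in both windows, and $\partial\gamma=\kappa_{t'}-\kappa_t=\partial\tilde\gamma$. Hence $\tilde\gamma-\gamma=\partial V$ for a pixel function $V$ that vanishes outside $Q$. We claim that for every pair $e$
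\begin{equation}\label{eq:swap}
 |\langle e,\partial F-\gamma+\tilde\gamma\rangle|+|\langle e,\partial\tilde F-\tilde\gamma+\gamma\rangle|\le|\langle e,\partial F\rangle|+|\langle e,\partial\tilde F\rangle| .
\end{equation}
Suppose first that $e$ crosses both $\gamma$ and $\partial F-\gamma$. Then it crosses a side of $N_t\cup N_{t'}$. So all sides that it crosses lie in one of the windows, and \eqref{eq:swap} is an equality. The same is true if $e$ crosses both $\tilde\gamma$ and $\partial\tilde F-\tilde\gamma$. In all other cases the right hand side equals
\[
 |\langle e,\partial F-\gamma\rangle|+|\langle e,\gamma\rangle|+|\langle e,\partial\tilde F-\tilde\gamma\rangle|+|\langle e,\tilde\gamma\rangle|,
\]
and \eqref{eq:swap} is the triangle inequality.

Multiplying \eqref{eq:swap} by $w_e$ and summing, we get
\[
 \Reg_w(\chi_F+V)+\Reg_w(\chi_{\tilde F}-V)\le\Reg_w(\chi_F)+\Reg_w(\chi_{\tilde F}).
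\]
By Lemma~\ref{le:min} this forces $V\ge0$ and $-V\ge0$, so $\gamma=\tilde\gamma$. By \eqref{eq:mono}, $\Gamma$ coincides with $\gamma$, and $\tilde\Gamma$ with $\tilde\gamma$, over the interval $(v_1+L^{2/3},v_1'-L^{2/3})$. Therefore $Y_l=Y_{\tilde l}$ on this interval, and Lemma~\ref{le:roth} applies.
\end{proof}

\subsection{The Lower Bound}

It remains to show that an accurate scheme has minimal sets near many lines. We need two facts from the continuous setting.

The first is the interior regularity of almost minimizers of the perimeter in the plane. Let $U$ be a disc of radius $R$, and suppose that $\Per(E)\le\Per(E')+R^{-1}|E\sd E'|$ whenever $E\sd E'\Subset U$. Then for every concentric disc $U_\rho$ of radius $\rho\le R$ there is a half-plane $H$ with
\begin{equation}\label{eq:reg}
 |(E\sd H)\cap U_\rho|\le C\rho^2(\rho/R)^{1/4},
\end{equation}
where $C$ is absolute. This is the $C^{1,1/4}$-estimate of \cite[Theorem 26.3]{Maggi}. It applies at a uniform scale because there are no singular points in the plane and the class of such sets is compact \cite[Theorems 28.1 and 21.14]{Maggi}.

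The second is that for two half-planes $H,H'$, a square $Q$ and its concentric double $2Q$,
\begin{equation}\label{eq:wedge}
 |(H\sd H')\cap Q|\le3\,|(H\sd H')\cap(2Q\setminus Q)| .
\end{equation}
Indeed, $H\setminus H'$ is mapped into itself by all positive multiples of some translation. Every chord of $Q$ in that direction is followed by a segment in $2Q\setminus Q$ of at least a third of its length. Fubini's theorem and the same argument for $H'\setminus H$ give \eqref{eq:wedge}.

\begin{theorem}\label{th:lower}
Let $A\ge1$ and $0<\alpha\le1/3000$. There are $c>0$ and $n_0$, depending only on $A$ and $\alpha$, such that for $n\ge n_0$ every $A$-nondegenerate scheme $w$ satisfies
\[
 \Err(w,\alpha)\ge c\,h^{1/2}\Bigl(\log\frac1h\Bigr)^{1/4}.
\]
This remains true if the supremum is taken only over images $g$ with at most two grey values.
\end{theorem}
\begin{proof}
Let $M\ge1$ be such that, in pixel units, $\int_\Omega(u_w-u)^2\,dx\le Mn$ for all such images. We have to show that $M\ge c\sqrt{\log n}$. Constants may now depend on $A$ and $\alpha$. Let $L$ be the largest power of two with $L^5\le n$. A \emph{box} is a square $Q=y+[-5L,5L]^2$ with $y\in20L\Z^2$. The doubles of the boxes do not overlap.

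\emph{Step 1: a disc.} Let $U$ be a disc of radius $n/4$ whose centre $x_0$ is within $n/9$ of the centre of $\Omega$. Consider the outward radial vector field whose length grows linearly from $0$ at $x_0$ to $1$ on $\partial U$, and then falls linearly to $0$ at the radius $3n/8$. Its divergence is bounded by $8/n$ in absolute value. Hence $\Per(U)\le\Per(E)+\frac8n|E\sd U|$ for all $E$.

Take $g=40\alpha\chi_U$. By \eqref{eq:level}, $\{u>10\alpha\}=\{u>30\alpha\}=U$ up to null sets. So $F=\{u_w>20\alpha\}$ satisfies $|F\sd U|\le CMn$. Moreover, $F$ minimizes $\Per_w(G)+\frac{20}n|G\sd U|$, and consequently
\begin{equation}\label{eq:Fmin}
 \Per_w(F)\le\Per_w(G)+\tfrac{20}n|G\sd F|\qquad\text{for all pixel sets }G .
\end{equation}

\emph{Step 2: a second image.} Let $\mathcal Q$ be the union of the boxes that meet $\partial U$. There are at most $Cn/L$ of them. Among the pixel sets that agree with $F$ outside $\mathcal Q$, let $F'$ be the smallest minimizer of $\Per_w$. It exists because $\Per_w$ is submodular. The set $F'$ is minimal in each box of $\mathcal Q$, and $\Per_w(F')\le\Per_w(F)$. Put $X=|F\sd F'|$.

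Let $u'$ and $u_w'$ be the minimizers for the image $\chi_{F'}$. Put $E=\{u'>1/2\}$ and $G_t=\{u_w'>t\}$. For $t\in\{1/4,3/4\}$, \eqref{eq:level} and \eqref{eq:Fmin} give
\[
 \tfrac14|G_t\sd F'|\le\alpha n\bigl(\Per_w(F')-\Per_w(G_t)\bigr)\le20\alpha\bigl(|G_t\sd F'|+X\bigr),
\]
and hence $|G_t\sd F'|\le160\alpha X$. On $E\setminus G_{1/4}$ and on $G_{3/4}\setminus E$ we have $|u'-u_w'|\ge1/4$. It follows that
\[
 |E\sd F'|\le320\alpha X+16Mn .
\]

By \eqref{eq:level}, the estimate \eqref{eq:reg} applies to $E$ with $R=\alpha n$. Thus, in the double of each box of $\mathcal Q$, the set $E$ differs from a half-plane by an area at most $CL$. The same is true for $U$. We sum \eqref{eq:wedge} over these boxes and use that $F'=F$ outside $\mathcal Q$. This gives
\[
 |(E\sd U)\cap\mathcal Q|\le3|(E\sd U)\setminus\mathcal Q|+Cn\le3|E\sd F'|+3|F\sd U|+Cn .
\]
Therefore
\[
 X\le|F\sd U|+|(U\sd E)\cap\mathcal Q|+|E\sd F'|\le1280\,\alpha X+CMn .
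\]
Since $1280\,\alpha<1/2$, we obtain $X\le CMn$, and so $|F'\sd U|\le CMn$.

\emph{Step 3: averaging over the discs.} For a box $Q$ that meets $\partial U$, let $\beta_Q(x_0)$ be the minimum of $|(G\sd U)\cap Q|$ over all sets $G$ that are minimal in $Q$. For other boxes let $\beta_Q(x_0)=0$. By Step 2, $\sum_Q\beta_Q(x_0)\le CMn$. Integration over the admissible centres yields
\begin{equation}\label{eq:total}
 \sum_Q\int\beta_Q(x_0)\,dx_0\le CMn^3 .
\end{equation}

Let $Q$ have the centre $y$, and describe lines $l=(p,q)$ in coordinates centred at $y$. The disc of radius $n/4$ that touches $l$ from below at the point $y+(0,q)$ has the centre
\[
 x_0(l)=y+(0,q)+\frac n4\,\frac{(p,-1)}{\sqrt{1+p^2}} .
\]
Within $Q$ this disc differs from $H_l$ by an area at most $CL^3/n\le CL$. On $[0,1)\times[0,L)$ the map $l\mapsto x_0(l)$ is injective, and its Jacobian is at least $n/12$. For large $n$ its image lies within $n/10$ of the point $y+\frac n4(\sin\frac\pi8,-\cos\frac\pi8)$.

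Hence there are at least $cn^2/L^2$ boxes for which all centres $x_0(l)$ are admissible. By \eqref{eq:total}, one of them satisfies
\[
 \int_0^1\!\!\int_0^L\beta_Q(x_0(l))\,dq\,dp\le CML^2 .
\]
By Chebyshev's inequality, this box satisfies the hypothesis of Proposition~\ref{pr:dev} with $CM$ in place of $M$. We conclude that $M\ge c\sqrt{\log L}\ge c\sqrt{\log n}$.
\end{proof}

Lemma~\ref{le:nd} and the two theorems give \eqref{eq:main}.

\begin{corollary}
Let $A\ge2$ and $0<\alpha\le1/3000$. For large $n$, the infimum of $\Err(w,\alpha)$ over all $A$-nondegenerate schemes lies between two positive multiples of $h^{1/2}(\log\frac1h)^{1/4}$, with factors that depend only on $A$ and $\alpha$. The four-neighbour scheme \eqref{eq:star} attains this order.
\end{corollary}

\begin{remark}
The number $1/3000$ has not been optimized. Some bound on $\alpha$ is needed in Theorem~\ref{th:lower}, since for large $\alpha$ both $u$ and $u_w$ equal the mean of $g$. The lower bound is a worst-case statement, and the unfavourable image depends on the scheme and on $n$. It does not cover growing stencils, weights that violate (N1) or (N2) for every fixed $A$, or discretizations that are not of the form \eqref{eq:scheme}. Both theorems are proved only in the plane.
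\end{remark}

\end{document}
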